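# Contraction rates for diffusions by concavity and splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eberle proved that a diffusion whose drift is dissipative at large distances contracts exponentially in a Kantorovich distance built from an explicit concave function. He also proved a dimension-free version for weakly interacting systems. We give short proofs of both theorems, with the original distances and constants. For a single diffusion, the main estimate reduces to one use of the chord inequality. For interacting systems, we alternate the non-interacting dynamics with a deterministic map. This needs no further stochastic calculus, avoids the approximate componentwise reflection coupling, and weakens one hypothesis.

## 1 Introduction

Let $(X_t)_{t\ge0}$ be the diffusion in $\mathbb R^d$ that solves
$$dX_t=b(X_t)\,dt+\sigma\,dB_t,\tag{1}$$
where $B$ is a Brownian motion, $\sigma$ is a constant invertible matrix and $b$ is locally Lipschitz. Solutions are assumed not to explode, and $p_t$ stands for the transition kernels.

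When $b$ is dissipative only at large distances, the map $\mu\mapsto\mu p_t$ need not contract the usual Wasserstein distances. It may still contract a transport distance with a concave cost, an idea found in Chen and Wang [1] and in Hairer and Mattingly [5]. Using the reflection coupling of Lindvall and Rogers [7], Eberle [3, 4] obtained an explicit concave cost $f$ and an explicit rate. The two main results of [4] are its Theorem 1, for a single diffusion, and its Theorem 7, for perturbations of product systems.

Durmus, Eberle, Guillin and Zimmer [2] work with the same $f$ and verify its properties by the same computation. Liu, Wu and Zhang [8] start instead from a one-dimensional Poisson equation, which leads to other distances and constants. Both papers handle interactions by the approximate componentwise reflection coupling of [4].

We prove both main results of [4], with the following simplifications.

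* **A single diffusion.** We keep Eberle's framework of Itô's formula and a differential inequality for $f$. The longest step in [4] is this inequality at large distances, where an integral is evaluated in closed form, bounded below, and inserted into a chain of four estimates. Using concavity *under the integral sign* replaces all of this by the single line (14). The final optional stopping argument is also unnecessary.
* **Interacting diffusions.** Here the method is different. Interactions separate components that have already met. For this reason [4] doubles the noise, interpolates between reflection and synchronous coupling at a scale $\delta$, proves an Itô formula across the zeros of the distance, and controls the errors as $\delta\downarrow0$. We let the interaction act only at the times $h,2h,\dots$. Between these times the first theorem applies to each component, and at these times the triangle inequality suffices. This gives the claimed rate for every $h$, with no error term.

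The splitting is that of Lie and Trotter [11]. The behaviour of Wasserstein contraction under composition and products of kernels is well known, see Ollivier [9]. Lim and Teoh [6, Section 3.6] prove a related subadditivity property for sums of Feller generators with a common core. None of these results is needed below.

**Example (Mean-field interaction).** Let
$$dX^i_t=-\tfrac12\nabla U(X^i_t)\,dt-\frac an\sum_{j=1}^n\nabla V(X^i_t-X^j_t)\,dt+dB^i_t,\qquad 1\le i\le n,$$
where $U,V\in C^2$, the Hessian of $U$ is uniformly positive outside a ball, and that of $V$ is bounded. For small $|a|$, Corollary 4 gives a positive contraction rate independent of $n$.

The only coupling we use is the *reflection coupling*. Let $(X_0,Y_0)$ have any law and be independent of $B$. Let $X$ solve (1), put $Z=X-Y$ and $T=\inf\{t\ge0:Z_t=0\}$, and let
$$dY_t=b(Y_t)\,dt+\sigma(I-2e_te_t^\top)\,dB_t,\qquad e_t=\sigma^{-1}Z_t/|\sigma^{-1}Z_t|,\qquad t<T.$$
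For $t\ge T$, set $Y_t=X_t$ and let $e_t$ be a fixed unit vector. By Lévy's characterization, $Y$ solves (1) for another Brownian motion, and $W_t=\int_0^te_s^\top dB_s$ is a real Brownian motion. The process $Z$ is continuous, and
$$dZ_t=(b(X_t)-b(Y_t))\,dt+2|\sigma^{-1}Z_t|^{-1}Z_t\,dW_t\qquad\text{for }t<T.\tag{2}$$

Sections 2 and 3 state the results. Section 4 treats a single diffusion, and Sections 5 and 6 treat product spaces.

## 2 Main results for reflection coupling

Fix a norm $\|z\|=\sqrt{z\cdot Gz}$, with $G$ symmetric and positive definite, and set
$$\theta(z)=\|z\|/|\sigma^{-1}z|,\qquad \alpha=\sup_{z\ne0}\theta(z)^{-2}.$$
Thus $\theta$ is bounded and $\theta^2\ge1/\alpha$. Let $\kappa:(0,\infty)\to\mathbb R$ be a continuous function such that
$$(x-y)\cdot G(b(x)-b(y))\le-\tfrac12\,\theta(x-y)^2\,r^2\kappa(r)\qquad\text{whenever }\|x-y\|=r>0.\tag{3}$$
In [4], $\kappa$ is the largest function satisfying (3). As there, we assume
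$$\liminf_{r\to\infty}\kappa(r)>0,\qquad\int_0^1r\kappa(r)^-\,dr<\infty.\tag{4}$$

The following objects are those of [4]. The radii
$$R_0=\inf\{R\ge0:\kappa(r)\ge0\ \ \forall r\ge R\},\qquad R_1=\inf\{R\ge R_0:\kappa(r)R(R-R_0)\ge8\ \ \forall r\ge R\}$$
are finite by (4). By continuity the second infimum is attained, so $R_1>R_0$. Since $R_1^2-R_0^2\ge R_1(R_1-R_0)$, we have
$$\kappa(r)\,(R_1^2-R_0^2)\ge8\qquad\text{for }r\ge R_1.\tag{5}$$
Put
$$\varphi(r)=\exp\Big(-\frac14\int_0^rs\kappa(s)^-ds\Big),\qquad\Phi(r)=\int_0^r\varphi(s)\,ds,\qquad J=\int_0^{R_1}\frac{\Phi(s)}{\varphi(s)}\,ds,$$
$$g(r)=1-\frac1{2J}\int_0^{r\wedge R_1}\frac{\Phi(s)}{\varphi(s)}\,ds,\qquad f(r)=\int_0^r\varphi(s)g(s)\,ds.$$
Both $\varphi$ and $g$ are non-increasing and start at $1$. Moreover, $\varphi$ is constant on $[R_0,\infty)$ and $g=\frac12$ on $[R_1,\infty)$. Hence $\Phi$ and $f$ are concave, and
$$f\le\Phi,\qquad\varphi(R_0)/2\le f'\le1.\tag{6}$$

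**Theorem 1 (Contractivity of reflection coupling; [4, Theorem 1]).** *Let $c=1/(\alpha J)$. For a reflection coupling $(X,Y)$ with any initial law, the function*
$$t\mapsto e^{ct}\,\mathbb E\big[f(\|X_t-Y_t\|)\big]$$
*is non-increasing on $[0,\infty)$.*

The Kantorovich distance between $\mu$ and $\nu$ for a cost $\rho$ is $\inf_\eta\int\rho\,d\eta\in[0,\infty]$, where $\eta$ runs over the couplings of $\mu$ and $\nu$. We write $W_f$ for the cost $f(\|x-y\|)$ and $W^1$ for the cost $\|x-y\|$.

**Corollary 2.** *For all $t\ge0$ and all probability measures $\mu,\nu$ on $\mathbb R^d$,*
$$W_f(\mu p_t,\nu p_t)\le e^{-ct}\,W_f(\mu,\nu),\qquad W^1(\mu p_t,\nu p_t)\le2\varphi(R_0)^{-1}e^{-ct}\,W^1(\mu,\nu).$$

**Remark (A smaller radius).** The proof uses only property (5) of $R_1$. One may therefore define $J$ and $f$ with the least radius greater than $R_0$ that has this property. The resulting rate is at least as large.

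## 3 Main results for product spaces

On $\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_n}$, let $p_t$ now be the transition kernels of
$$dX^i_t=\big(b^i_0(X^i_t)+\gamma^i(X_t)\big)\,dt+dB^i_t,\qquad1\le i\le n,\tag{7}$$
with independent Brownian motions $B^i$ and locally Lipschitz functions $b_0^i$ and $\gamma^i$. Write $b_0(x)=(b_0^i(x^i))_i$ and $\gamma=(\gamma^i)_i$. We call (7) with $\gamma=0$ the *free system*.

Assume that each $b_0^i$ satisfies (3) and (4), with $\sigma=G=I$ and a continuous function $\kappa_i$. Let $R_0^i,\varphi_i,f_i,c_i$ be the corresponding objects from Section 2. Given weights $w_i\in(0,1]$, let $W_{f,w}$ and $W_{\ell^1}$ be the Kantorovich distances for the costs
$$d_{f,w}(x,y)=\sum_iw_i\,f_i(|x^i-y^i|),\qquad d_{\ell^1}(x,y)=\sum_i|x^i-y^i|.$$

**Theorem 3 (Contractivity on product spaces; [4, Theorem 7]).** *Suppose that there are constants $\varepsilon_i\ge0$ with*
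$$\sum_iw_i\,|\gamma^i(x)-\gamma^i(y)|\le\sum_i\varepsilon_iw_i\,f_i(|x^i-y^i|)\qquad\text{for all }x,y.\tag{8}$$
*Put $\bar c=\min_i(c_i-\varepsilon_i)$ and $A=2/\min_i(\varphi_i(R_0^i)w_i)$. Then, for all $t\ge0$ and all probability measures $\mu,\nu$,*
$$W_{f,w}(\mu p_t,\nu p_t)\le e^{-\bar ct}\,W_{f,w}(\mu,\nu),\tag{9}$$
$$W_{\ell^1}(\mu p_t,\nu p_t)\le A\,e^{-\bar ct}\,W_{\ell^1}(\mu,\nu).\tag{10}$$

The rate is positive when $\varepsilon_i<c_i$ for all $i$, which is the case considered in [4]. That paper also requires $r\kappa_i(r)\to0$ as $r\to0$, in order to remove the regularization of the coupling. Here the integrability condition in (4) is enough.

Neither (7) nor the free system explodes. Indeed, $\gamma$ is globally Lipschitz by (8), and $x^i\cdot(b_0^i(x^i)-b_0^i(0))\le0$ for $|x^i|>R_0^i$. So both drifts satisfy the standard criterion $x\cdot b(x)\le C(1+|x|^2)$.

**Corollary 4 (Lipschitz interactions).** *If $d_{\ell^1}(\gamma(x),\gamma(y))\le\lambda\,d_{\ell^1}(x,y)$ for all $x,y$, then (9) and (10) hold with $w_i=1$ and*
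$$\bar c=\min_i\big(c_i-2\lambda/\varphi_i(R_0^i)\big).\tag{11}$$

In the mean-field example one can take $\lambda=2|a|\sup\|\nabla^2V\|$.

## 4 Proofs for reflection coupling

The function $f$ is $C^1$, and it is $C^2$ on $(0,\infty)$ apart from a jump of $f''$ at $R_1$, where we take the right derivative. Itô's formula holds in its usual form for such a function of a positive continuous semimartingale [10, Chapter VI, (1.5) and (1.6)]. This also follows from the $C^2$ case by dominated convergence, after bridging the jump linearly on $[R_1-1/k,R_1]$.

**Lemma 5.** *For every $r>0$,*
$$\mathcal Lf(r):=2f''(r)-\tfrac12\,r\kappa(r)f'(r)\le-f(r)/J.\tag{12}$$

**Proof.** Since $f'=\varphi g$ and $\varphi'=-\frac14r\kappa^-\varphi$,
$$-J\,\mathcal Lf(r)=\Phi(r)\,\mathbf 1_{\{r<R_1\}}+\tfrac12\,J\,r\kappa(r)^+\varphi(r)g(r).\tag{13}$$
As $f\le\Phi$, it suffices to show that this is at least $\Phi(r)$, which is clear for $r<R_1$.

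Let $r\ge R_1$, so that $g(r)=\frac12$. For $s\in[R_0,R_1]$ we have $\varphi(s)=\varphi(r)$. We also have $r\Phi(s)\ge s\Phi(r)$, because $\Phi$ is concave and $\Phi(0)=0$. Restricting the integral $J$ to $[R_0,R_1]$ and using (5), we get
$$-J\,\mathcal Lf(r)\ \ge\ \frac{\kappa(r)}4\int_{R_0}^{R_1}r\,\Phi(s)\,ds\ \ge\ \frac{\kappa(r)(R_1^2-R_0^2)}8\,\Phi(r)\ \ge\ \Phi(r).\qquad\Box\tag{14}$$

**Proof of Theorem 1.** Write $r_t=\|Z_t\|$ and, for $t<T$, $\theta_t=\theta(Z_t)$. The noise in (2) points along the ray through $Z_t$, and the norm is linear on that ray. So Itô's formula for the norm has no second-order term:
$$dr_t=r_t^{-1}Z_t\cdot G(b(X_t)-b(Y_t))\,dt+2\theta_t\,dW_t,\qquad t<T.$$
By (3), the drift is at most $-\frac12\theta_t^2r_t\kappa(r_t)$. Let
$$M_t=2\int_0^{t\wedge T}e^{cs}\theta_sf'(r_s)\,dW_s.$$
The integrand is bounded on bounded time intervals, so $M$ is a martingale. For $t<T$, Itô's formula, (12) and $\theta_t^2\ge1/\alpha=cJ$ give
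$$d\big(e^{ct}f(r_t)-M_t\big)\le e^{ct}\big(cf(r_t)+\theta_t^2\,\mathcal Lf(r_t)\big)\,dt\le0.$$
The process $e^{ct}f(r_t)-M_t$ is continuous, and it is constant from time $T$ on. Its paths are therefore non-increasing on all of $[0,\infty)$. Taking expectations proves the theorem. $\Box$

**Proof of Corollary 2.** Start the reflection coupling from any coupling $\eta$ of $\mu$ and $\nu$. Theorem 1 gives
$$W_f(\mu p_t,\nu p_t)\le\mathbb E[f(r_t)]\le e^{-ct}\int f(\|x-y\|)\,\eta(dx\,dy).$$
Minimizing over $\eta$ gives the first bound. The second follows because $\varphi(R_0)r/2\le f(r)\le r$ by (6). $\Box$

## 5 Splitting on product spaces

For $h>0$, let $q_h$ be the Markov kernel that runs the free system for time $h$ and then applies the map
$$S_h(x)=x+h\gamma(x).$$

**Lemma 6.** *Under the assumptions of Theorem 3, for all probability measures $\mu,\nu$,*
$$W_{f,w}(\mu q_h,\nu q_h)\le e^{-\bar ch}\,W_{f,w}(\mu,\nu).$$

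**Proof.** Each $f_i$ is $1$-Lipschitz, so the triangle inequality and (8) give
$$d_{f,w}(S_hx,S_hy)\le d_{f,w}(x,y)+h\sum_iw_i|\gamma^i(x)-\gamma^i(y)|\le\sum_i(1+h\varepsilon_i)\,w_if_i(|x^i-y^i|).$$

Let $(\xi_0,\zeta_0)$ be any coupling of $\mu$ and $\nu$, independent of $B$. For each $i$, let $(\xi^i,\zeta^i)$ be the reflection coupling for the drift $b_0^i$, driven by $B^i$ and started at $(\xi_0^i,\zeta_0^i)$. Given $(\xi_0,\zeta_0)$, these $n$ pairs are independent. Hence $\xi$ and $\zeta$ are copies of the free system, and $(S_h\xi_h,S_h\zeta_h)$ couples $\mu q_h$ and $\nu q_h$. By Theorem 1 in each component,
$$\mathbb E\,d_{f,w}(S_h\xi_h,S_h\zeta_h)\le\sum_i(1+h\varepsilon_i)\,e^{-c_ih}\,w_i\,\mathbb Ef_i(|\xi^i_0-\zeta^i_0|)\le e^{-\bar ch}\,\mathbb E\,d_{f,w}(\xi_0,\zeta_0).$$
Now minimize over the initial coupling. $\Box$

Because the noise is additive, convergence of the splitting is a deterministic fact.

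**Lemma 7.** *Let $b_0,\gamma$ be locally Lipschitz, and let $\omega,x:[0,t]\to\mathbb R^d$ be continuous with $x_s=\omega_s+\int_0^s(b_0+\gamma)(x_u)\,du$. For $h=t/N$ with $N\in\mathbb N$ large, the equation*
$$x^h_s=\omega_s+\int_0^sb_0(x^h_u)\,du+h\sum_{0<kh\le s}\gamma(x^h_{kh-})\tag{15}$$
*has a unique càdlàg solution on $[0,t]$, and $x^h\to x$ uniformly as $N\to\infty$.*

**Proof.** Between grid points, (15) is an ordinary integral equation with a locally Lipschitz coefficient, so solutions are unique.

Suppose first that $b_0$ and $\gamma$ are globally $L$-Lipschitz, so that $x^h$ exists. Since $\gamma(x_u)$ is continuous in $u$, the Riemann sum error
$$\delta_h=\sup_{s\le t}\Big|h\sum_{0<kh\le s}\gamma(x_{kh})-\int_0^s\gamma(x_u)\,du\Big|$$
tends to $0$. The function $D(s)=\sup_{u\le s}|x^h_u-x_u|$ is non-decreasing, so subtracting the two equations gives
$$D(s)\le\delta_h+L\int_0^sD(u)\,du+Lh\sum_{0<kh\le s}D(kh)\le\delta_h+2L\int_0^sD(u)\,du+Lh\,D(s).$$
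For $Lh\le\frac12$, Gronwall's lemma yields $D(t)\le2\delta_he^{4Lt}\to0$.

In general, multiply $b_0$ and $\gamma$ by a smooth compactly supported function equal to $1$ within distance $1$ of $x([0,t])$. The equation for $x$ is unchanged. By the first case, the modified $x^h$ stays within distance $1$ of $x$ for large $N$, and then it solves (15). $\Box$

## 6 Application to interacting diffusions

**Proof of Theorem 3.** Fix $t>0$ and let $h=t/N$. Applying Lemma 6 $N$ times, we find couplings $\eta_N$ of $\mu q_h^N$ and $\nu q_h^N$ with
$$\int d_{f,w}\,d\eta_N\le e^{-\bar ct}\,W_{f,w}(\mu,\nu)+1/N.$$

Take $\omega=X_0+B$ in Lemma 7, where $X_0\sim\mu$ is independent of $B$. Then $x$ solves (7). The path $x^h$ follows the free system between grid points and is mapped by $S_h$ at the times $h,2h,\dots,t$. So $x_t\sim\mu p_t$ and $x_t^h\sim\mu q_h^N$. Therefore $\mu q_h^N\to\mu p_t$ weakly, and likewise $\nu q_h^N\to\nu p_t$.

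It follows that $(\eta_N)$ is tight, and that any weak limit point $\eta$ couples $\mu p_t$ and $\nu p_t$. Since $d_{f,w}$ is continuous and non-negative,
$$\int d_{f,w}\,d\eta\le\limsup_{N\to\infty}\int d_{f,w}\,d\eta_N\le e^{-\bar ct}\,W_{f,w}(\mu,\nu).$$
This proves (9). By (6) and $w_i\le1$ we have $A^{-1}d_{\ell^1}\le d_{f,w}\le d_{\ell^1}$, which gives (10). $\Box$

**Proof of Corollary 4.** By (6), $r\le2f_i(r)/\varphi_i(R_0^i)$. So (8) holds with $w_i=1$ and $\varepsilon_i=2\lambda/\varphi_i(R_0^i)$, and Theorem 3 gives the rate (11). $\Box$
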